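# Inapproximability of the Convex Hull Bound on the Number of Nodes in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** If two finite sets have a disjoint convex hull decomposition with $L_1$ and $L_2$ parts, a network with $L_1L_2+L_1$ hidden nodes makes them linearly separable. Troost et al. (2018) estimate $L_1$ and $L_2$ with a heuristic and leave open whether some algorithm does this well on all inputs. We show that, unless P = NP, no polynomial-time algorithm does, even in constant dimension. For $N$ points in $\mathbb R^n$, with $n\ge17$ fixed, it is NP-hard to distinguish data that need fewer than $N^{8/n}$ parts per class from data that need more than $N^{1-8/n}$. Together with a greedy algorithm, this shows that the best approximation factor for $L_1L_2$ is $N^{2-\Theta(1/n)}$, where $N^2$ is trivial. A polynomial lower bound holds already in dimension four. Without any complexity assumption, we also construct data on which every projection to a lower dimension loses a factor of order $N^2/\ln^2N$.

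**Keywords:** Linear separability, disjoint convex hull decomposition, hardness of approximation, stair-convexity.

## 1 Introduction

A bound on the number of nodes helps in choosing a network only if it can be evaluated on the data. An et al. (2015) gave a bound for rectified linear networks in terms of disjoint convex hull decompositions. Troost et al. (2018) extended it to other activation functions and proposed a way to find decompositions from one-dimensional projections. In their conclusion they suggest projections of higher dimension, and raise the possibility of an algorithm that performs well on every kind of input. We determine how well such an algorithm can perform.

Several related problems have been studied. Megiddo (1988) proved that separation by two hyperplanes is NP-complete when the dimension is part of the input. Alekhnovich et al. (2008) derived strong hardness results for learning unions of half-spaces from graph colouring, again in growing dimension. In fixed dimension such problems often have good approximations. If $L_1=1$ is prescribed, minimizing $L_2$ is a set cover problem and can be approximated within a logarithmic factor (Brönnimann and Goodrich, 1995). Agarwal and Suri (1998) obtained a logarithmic factor for a two-class partition problem in the plane. The closest lower bound that we know is due to Abam et al. (2022). They showed that a single convex polytope of maximum weight among $N$ weighted points is NP-hard to approximate within $N^{1/2-\epsilon}$ in dimension four or more.

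We show that in a large fixed dimension $n$, the worst-case guarantee of any efficient algorithm is hardly better than that of making every point its own part. Unless P = NP, the best exponent of $N$ in an approximation factor for $L_1L_2$ lies between $2-32/n$ and $2-1/n$. The same construction raises the exponent of Abam et al. from $1/2$ to $1-8/n$.

Section 2 contains the definitions and two tools from the literature. Section 3 proves the main theorem. Section 4 derives its corollaries and gives the algorithm. Section 5 treats projections, and Section 6 lists what remains open.

## 2 Decompositions and convex hulls

The decompositions in Definition 1 are those of An et al. (2015). Theorem 2 is due to Zuckerman (2007). Lemma 3 is a version of the description of convex hulls in the stretched grid by Bukh et al. (2011), and we prove it in the form that we need.

We write $C(X)$ for the convex hull of $X$. A dataset consists of two disjoint, finite, non-empty sets $X_1,X_2\subset\mathbb R^n$, and $N=|X_1|+|X_2|$. Algorithms receive rational coordinates written in binary.

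**Definition 1.** Partitions $X_k=\bigcup_{i=1}^{L_k}X_k^i$, $k\in\{1,2\}$, form a **disjoint convex hull decomposition**, or simply a decomposition, if $C(X_1^i)\cap C(X_2^j)=\emptyset$ for all $i,j$. The least possible value of $L_1L_2$ is denoted by $\mathrm{opt}$. A subset $S\subseteq X_1$ is **free** if $C(S)\cap X_2=\emptyset$.

The number of nodes $L_1L_2+L_1$ is within a factor two of $L_1L_2$, so we work with the product. An algorithm approximates a quantity within $\rho$ if it returns a number between that quantity and $\rho$ times it. For the lower bounds on approximation, it need not return a decomposition.

We will sometimes place datasets *side by side*, which means translating them so that their first coordinates occupy disjoint intervals. Decompositions of the pieces then combine into a decomposition of the union. Conversely, a decomposition of the union restricts to one of each piece.

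**Theorem 2.** *For every fixed $0<\epsilon<1/2$, it is NP-hard to distinguish graphs $G$ on $V$ vertices with chromatic number $\chi(G)\le V^\epsilon$ from those with $\chi(G)\ge V^{1-\epsilon}$. The same holds for the independence number.*

This is the gap form of Theorems 1.1 and 1.2 of Zuckerman (2007). A procedure that distinguishes the two cases approximates the quantity within $V^{1-\epsilon}$, by returning $V^{1-\epsilon}$ or $V$.

Next we describe points whose convex hulls can be read off from their indices. Fix integers $d\ge2$ and $m\ge1$, and put $K_1=4d$ and $K_{i+1}=K_i^{2m+2}$. For $a,b\in\{0,\dots,m\}^d$ define
$$\phi(a)=\big(K_i^{2a_i+1}\big)_{i=1}^d,\qquad \psi(b)=\big(K_i^{2b_i}\big)_{i=1}^d .$$
For fixed $d$, the number of bits in these coordinates is polynomial in $m$. We have
$$\frac{\phi(a)_i}{\psi(b)_i}\in[K_i,K_i^{2m+1}]\ \text{ if } a_i\ge b_i,\qquad \frac{\phi(a)_i}{\psi(b)_i}\in(0,1/K_i]\ \text{ if } a_i<b_i. \tag{1}$$
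In particular $\phi(a)\neq\psi(b)$. The **type** of $a$ with respect to $b$ is the largest $i$ with $a_i\ge b_i$, or $0$ if there is no such $i$.

**Lemma 3.**

*(a) If $S\subseteq\{0,\dots,m\}^d$ contains an element of each type $0,\dots,d$ with respect to $b$, then $\psi(b)\in C(\phi(S))$.*

*(b) For $1\le j<d$, let*
$$g(x)=\frac{x_j}{K_j^{2b_j}}-\frac{x_{j+1}}{2K_{j+1}^{2b_{j+1}}}.$$
*Then $g(\psi(b))=1/2$, and $g(\phi(a))\le1/4$ whenever $a_j<b_j$ or $a_{j+1}\ge b_{j+1}$.*

*Proof.* (a) Choose $a^j\in S$ of type $j$. Define $z^j\in\mathbb R^{d+1}$ by $z^j_0=1$ and $z^j_i=\phi(a^j)_i/\psi(b)_i$ for $i\ge1$. By (1), we have $0<z^j_i/z^j_j\le1/(4d)$ for all $i\ne j$:

- If $i>j$, then $z^j_i\le1/K_i$ and $z^j_j\ge1$.
- If $1\le i<j$, then $z^j_i\le K_i^{2m+1}$ and $z^j_j\ge K_j\ge4dK_i^{2m+1}$.
- If $0=i<j$, then $z^j_i=1$ and $z^j_j\ge K_j$.

So the matrix with columns $z^j/z^j_j$ equals $I+E$ with $\|E\|_\infty\le1/4$. The system $(I+E)\mu=\mathbf 1$ therefore has a solution with $\|\mu-\mathbf 1\|_\infty\le1/3$, and the numbers $\lambda_j=\mu_j/z^j_j$ are positive. Row $0$ says that $\sum_j\lambda_j=1$. The other rows say that $\sum_j\lambda_j\phi(a^j)=\psi(b)$.

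(b) The value at $\psi(b)$ is immediate. If $a_j<b_j$, then $g(\phi(a))\le1/K_j\le1/4$. If $a_{j+1}\ge b_{j+1}$, then $g(\phi(a))\le K_j^{2m+1}-K_{j+1}/2<0$. ∎

## 3 A general lower bound

We turn a graph on $V$ vertices into a dataset in which $X_1$ consists of all $q$-tuples of vertices. Tuples were used to amplify a colouring gap by Alekhnovich et al. (2008). The points of $X_2$ must prevent large free sets when the graph has no large independent set.

Putting a point between every two conflicting tuples would take up to $V^{2q}$ points and would halve our exponent. We will use about $V^{q+2}$ points instead. The saving comes from the following lemma, a simple relative of the interval chain constructions of Alon et al. (2008).

A quadruple $b=(b_1,b_2,b_3,b_4)$ with non-decreasing entries **cuts** a set $T$ of integers if $T$ meets each of the four intervals
$$[b_1,b_2),\quad[b_2,b_3),\quad[b_3,b_4),\quad[b_4,\infty).$$
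Fix integers $B\ge2$ and $h\ge1$. Divide $[0,B^h)$ into $B$ equal intervals, called its children, and continue in this way down to intervals of length one. For an integer $p\in[0,B^h)$, form a list $Q(p)$ as follows. Take any of the $h$ intervals of length greater than one that contain $p$, choose any four of its children, and record their left endpoints in increasing order. Thus $|Q(p)|\le hB^4$.

**Lemma 4.** *Let $s\ge1$ be an integer, and let $T\subseteq\{0,\dots,B^h-1\}$ satisfy $|T|\ge(s+4)^h$. Then there are a quadruple $b$ that cuts $T$ and a set $T'\subseteq T$ of size $s$ such that $p<b_1$ and $b\in Q(p)$ for every $p\in T'$.*

*Proof.* Some interval has at least $s+4$ children that meet $T$, since otherwise $|T|\le(s+3)^h$. Let $b$ consist of the left endpoints of the last four of these children. Form $T'$ by taking one element of $T$ from each of the first $s$. ∎

We now give the construction. Fix $q\ge1$ and put
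$$d=4q,\qquad h=4q^3,\qquad c=q(2h)^q .$$
In the rest of this section, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$. Let $G$ be a graph on $\{0,\dots,V-1\}$, with $V$ large and at least one edge. Put $W=V^{q-1}$, $B=\lceil V^{q/h}\rceil$ and $m=B^h$, so that $V^q\le m=O(V^q)$.

For a tuple of vertices $t=(t_1,\dots,t_q)$, let $r_k(t)$ be the integer whose digits in base $V$ are $t_k,\dots,t_q,t_1,\dots,t_{k-1}$, with the most significant digit first. Each $r_k$ is injective, and
$$t_k=u\iff uW\le r_k(t)<(u+1)W. \tag{2}$$
Divide the $d$ coordinates into $q$ consecutive blocks of four. Let $a(t)$ be the vector whose $k$-th block has all four entries equal to $r_k(t)$. The first class is
$$X_1=\{\phi(a(t))\mid t\in\{0,\dots,V-1\}^q\}.$$
We identify each tuple with its point in $X_1$.

For an edge $e=\{u,v\}$ with $u<v$, put
$$\beta_e=\big(uW,\ (u+1)W,\ vW,\ (v+1)W\big).$$
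For $1\le k\le q$, let $X_2^{k,e}$ consist of the points $\psi(b)$ for which the blocks $b^1,\dots,b^q$ of $b$ satisfy two conditions:

- $b^k=\beta_e$;
- there is a single tuple $t$ such that $b^l\in Q(r_l(t))$ for all $l\ne k$.

The second class is $X_2=\bigcup_{k,e}X_2^{k,e}$. Since $B^{4q}=O(V^{1/q})$, we have
$$|X_1|+|X_2|\le V^q+qV^2\cdot V^q(hB^4)^{q-1}=O\big(V^{q+2+1/q}\big). \tag{3}$$
For fixed $q$, the dataset can be computed in time polynomial in $V$.

**Lemma 5.** *If $I_1,\dots,I_q$ are independent sets of $G$, then $C(I_1\times\dots\times I_q)$ is disjoint from every $C(X_2^{k,e})$. Hence there is a decomposition with $L_1\le\chi(G)^q$ and $L_2\le qV^2$.*

*Proof.* Some endpoint $w$ of $e$ is not in $I_k$. Let $j,j+1$ be the pair of coordinates of block $k$ that belongs to this endpoint, so that $\beta_e$ has the entries $wW$ and $(w+1)W$ there. The function $g$ of Lemma 3(b) depends on $b$ only through these two entries. It therefore equals $1/2$ on all of $X_2^{k,e}$.

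If $t\in I_1\times\dots\times I_q$, then $t_k\ne w$. By (2), either $r_k(t)<wW$ or $r_k(t)\ge(w+1)W$. Since $a(t)_j=a(t)_{j+1}=r_k(t)$, Lemma 3(b) gives $g(\phi(a(t)))\le1/4$. So the two convex hulls are disjoint.

For the last claim, partition $X_1$ into products of colour classes. Assign each point of $X_2$ to one set $X_2^{k,e}$ that contains it. ∎

The next lemma is the converse direction and is the main step of the proof.

**Lemma 6.** *Let $\alpha\ge1$ be an integer, and let $U$ be a set of vertices that contains no independent set of size $\alpha+1$. Then every free set $S\subseteq U^q$ has fewer than $(2\alpha+2)^c$ elements.*

*Proof.* For $0\le l\le q$, put $s_l=(2\alpha+2)^{(2h)^l}$. For $l\geq1$ we have $s_l=s_{l-1}^{2h}$ and $s_{l-1}\ge2\alpha+2\ge4$. Therefore
$$s_l\ge(s_{l-1}+4)^h\qquad\text{and}\qquad s_l\ge s_{l-1}+2\alpha+2. \tag{4}$$

Suppose that $|S|\ge(2\alpha+2)^c=s_q^q$. We will find a point of $X_2$ in $C(S)$. For some $k$, the entry $t_k$ takes at least $s_q$ values on $S$. Choose $S_q\subseteq S$ of size $s_q$ on which $t_k$ is injective.

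For $l=q,q-1,\dots,1$ we construct a quadruple $b^l$ and a set $S_{l-1}\subseteq S_l$ of size $s_{l-1}$ such that
$$b^l\text{ cuts }r_l(S_l),\qquad r_l(t)<b^l_1\ \text{ for all }t\in S_{l-1}. \tag{5}$$
There are two cases.

(a) Suppose $l\ne k$. By (4) and the injectivity of $r_l$, Lemma 4 applies to $T=r_l(S_l)$ with $s=s_{l-1}$. Let $b^l$ be the resulting quadruple and let $S_{l-1}=r_l^{-1}(T')$. Then (5) holds, and also
$$b^l\in Q(r_l(t))\quad\text{for all }t\in S_{l-1}. \tag{6}$$

(b) Suppose $l=k$. Let $v_1<\dots<v_{2\alpha+2}$ be the largest values of $t_k$ on $S_k$. The $\alpha+1$ vertices with odd index lie in $U$, so there is an edge $e=\{v_i,v_j\}$ with $i<j$ both odd. Put $b^k=\beta_e$. By (2), the tuples with $t_k=v_i,v_{i+1},v_j,v_{j+1}$ show that $\beta_e$ cuts $r_k(S_k)$. By (4), at least $s_{k-1}$ tuples of $S_k$ have $t_k<v_1$. Choosing $S_{k-1}$ among them gives (5).

Now let $b=(b^1,\dots,b^q)$ and take any $t^0\in S_0$. This tuple belongs to every $S_l$. By (6), it shows that $\psi(b)\in X_2^{k,e}$. By (5), the vector $a(t^0)$ has type $0$ with respect to $b$.

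Next fix $1\le l\le q$ and $1\le i\le4$. By (5), there is a $t\in S_l$ with $r_l(t)$ in the $i$-th interval of $b^l$. For every $l'>l$ we have $t\in S_{l'-1}$, so $r_{l'}(t)$ is smaller than all entries of $b^{l'}$. Thus $a(t)$ has type $4(l-1)+i$.

All types occur, so $\psi(b)\in C(S)$ by Lemma 3(a). Hence $S$ is not free. ∎

**Lemma 7.** *If $\chi(G)\ge V^{1-\epsilon}$, then every cover of $X_1$ by free sets has $\Omega(V^{q-(q+c)\epsilon})$ members.*

*Proof.* Put $\alpha=\lceil2V^\epsilon\rceil$, and remove independent sets of size $\alpha+1$ from $G$ for as long as possible. At most $V^{1-\epsilon}/2$ sets are removed. If $U$ is the set of remaining vertices, then $\chi(G)\le V^{1-\epsilon}/2+|U|$, so $|U|\ge V^{1-\epsilon}/2$. Subsets of free sets are free. By Lemma 6, each member of the cover therefore contains $O(V^{c\epsilon})$ of the $|U|^q$ points of $U^q$. ∎

We can now prove the main theorem.

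**Theorem 8.** *Fix $n\ge17$. For datasets of $N$ points in $\mathbb R^n$, it is NP-hard to distinguish the following two cases:*

*(i) some decomposition has $L_1<N^{8/n}$ and $L_2<N^{8/n}$;*

*(ii) every decomposition has $L_1>N^{1-8/n}$ and $L_2>N^{1-8/n}$.*

*Proof.* Put $q=\lfloor n/4\rfloor$, so that $2/(q+1)<8/n$. We reduce from Theorem 2 with
$$\epsilon=\frac1{q(2q+c)}.$$
Graphs of bounded size and graphs without edges can be decided directly. For any other graph, place three pieces side by side in $\mathbb R^{4q}\subseteq\mathbb R^n$:

- the dataset constructed above;
- a copy of it with the two classes exchanged;
- any $V^{q+2}$ points of the first class, say consecutive integer points on a line.

By (3), the total number of points satisfies
$$V^{q+2}\le N=O\big(V^{(q+1)^2/q}\big).$$

Suppose that $\chi(G)\le V^\epsilon$. Apply Lemma 5 to both copies, and use one part for the third piece. This gives
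$$L_1,L_2\le V^{q\epsilon}+qV^2+1=O(V^2)=O\big(N^{2/(q+2)}\big).$$
So (i) holds for large $V$.

Suppose that $\chi(G)\ge V^{1-\epsilon}$, and take any decomposition. Its restriction to the first copy covers $X_1$ by at most $L_1$ free sets. Its restriction to the second copy gives such a cover by at most $L_2$ free sets. By Lemma 7,
$$L_1,L_2=\Omega\big(V^{q-1/q}\big)=\Omega\big(N^{1-2/(q+1)}\big). \tag{7}$$
So (ii) holds for large $V$. ∎

## 4 Corollaries and an algorithm

We first state what Theorem 8 means for the number of nodes (Corollary 9). We then treat small dimensions (Corollary 10) and free sets (Corollary 11). Finally we show that the dependence on the dimension has the right order (Theorem 12).

**Corollary 9.** *Fix $n\ge17$. It is NP-hard to approximate $\mathrm{opt}$ within $N^{2-32/n}$. Moreover, unless P = NP, no polynomial-time algorithm always finds a decomposition with $L_1L_2\le\mathrm{opt}^{\,n/8-1}$.*

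*Proof.* In case (i) of Theorem 8 we have $\mathrm{opt}<N^{16/n}$, so either algorithm would return a value below $N^{2-16/n}$. In case (ii) we have $\mathrm{opt}>N^{2-16/n}$. ∎

**Corollary 10.** *For every fixed $n\ge4$ and $0<\eta<1/2$, it is NP-hard to approximate $\mathrm{opt}$ within $N^{1/2-\eta}$.*

*Proof.* Use the construction with $q=1$. It lies in $\mathbb R^4$ and has $|X_1|=V$ and $|X_2|\le V^2$. Place it side by side with the planar dataset
$$Y_1=\{(i,i^2+\tfrac12)\mid1\le i\le V^2\},\qquad Y_2=\{(i,i^2)\mid1\le i\le V^2\}.$$
Then $N\le4V^2$. The convex region $y\ge x^2+\frac12$ contains $Y_1$ and misses $Y_2$. So the planar dataset has a decomposition with $1$ and $V^2$ parts.

For $i<j<k$, the chord from $(i,i^2)$ to $(k,k^2)$ has height $j^2+(j-i)(k-j)\ge j^2+1$ at $x=j$. The convex hull of any three points of $Y_2$ therefore contains a point of $Y_1$. Hence every decomposition has $L_2\ge V^2/2$.

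If $\chi(G)\le V^\epsilon$, Lemma 5 gives $\mathrm{opt}=O(V^{2+\epsilon})$. If $\chi(G)\ge V^{1-\epsilon}$, Lemma 7 gives $\mathrm{opt}=\Omega(V^{3-(1+c)\epsilon})$. For $\epsilon=\eta/(2+c)$ the ratio is $\Omega(V^{1-\eta})$, which exceeds $N^{1/2-\eta}$ for large $V$. ∎

**Corollary 11.** *Fix $n\ge17$. The size of the largest free set, and the least number of free sets that cover $X_1$, are both NP-hard to approximate within $N^{1-8/n}$.*

*Proof.* Use one copy of the construction, with $q$ and $\epsilon$ as in Theorem 8. If $G$ has an independent set $I$ of size at least $V^{1-\epsilon}$, then $I^q$ is free by Lemma 5. If its independence number is at most $V^\epsilon$, every free set has size $O(V^{c\epsilon})$ by Lemma 6.

For covers, Lemmas 5 and 7 give the bounds $V^{q\epsilon}$ and $\Omega(V^{q-(q+c)\epsilon})$ in the two cases for $\chi(G)$. In both problems the ratio is $\Omega(V^{q-1/q})$. As in (7), this exceeds $N^{1-8/n}$ for large $V$. ∎

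Give weight $1$ to the points of $X_1$ and weight $-N$ to those of $X_2$. The maximum weight of a convex polytope is then the size of the largest free set. So Corollary 11 also applies to the problem of Abam et al. (2022).

For the upper bound we apply the standard greedy method for set cover (Johnson, 1974) to the pairs in $X_1\times X_2$.

**Algorithm A.**

1. List all ways of splitting $X_1\cup X_2$ by a hyperplane that contains no data point. Keep one hyperplane for each split.
2. While some pair in $X_1\times X_2$ is not separated by a chosen hyperplane, choose a listed hyperplane that separates the most such pairs.
3. Return the partition of the data into the cells of the chosen hyperplanes.

**Theorem 12.** *For fixed $n$, Algorithm A runs in polynomial time. It returns a decomposition with*
$$L_1L_2\le(3\,\mathrm{opt}\ln N)^{2n}\qquad\text{and}\qquad L_1L_2\le\big(3N^{2-1/n}\ln N\big)\,\mathrm{opt}.$$

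*Proof.* There are $O(N^n)$ splits. They can be listed by adding the points one at a time and testing both extensions of each split by linear programming. So the running time is polynomial. The final cells are disjoint open convex sets, and none contains points of both classes. The output is therefore a decomposition.

An optimal decomposition gives at most $\mathrm{opt}$ listed hyperplanes that together separate all pairs, one for each pair of parts. Each round thus removes at least a fraction $1/\mathrm{opt}$ of the remaining pairs. If there are $s$ rounds, some pair remains after $s-1$ of them, so
$$1\le\tfrac14N^2e^{-(s-1)/\mathrm{opt}}.$$
Since $N\ge2$, this gives $s+1\le3\,\mathrm{opt}\ln N$.

The chosen hyperplanes have at most $\sum_{i\le n}\binom si\le(s+1)^n$ cells, which proves the first bound. Because also $L_1L_2\le N^2$, we obtain
$$L_1L_2=(L_1L_2)^{1-1/(2n)}(L_1L_2)^{1/(2n)}\le N^{2-1/n}(s+1).$$
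This proves the second bound. ∎

## 5 An example for projections

Troost et al. (2018) observe that a decomposition of projected data is also a decomposition of the original data. We say that a decomposition **comes from** a linear map $A$ if $C(AX_1^i)\cap C(AX_2^j)=\emptyset$ for all $i,j$. The next theorem shows that discarding a single dimension can lose almost the whole factor $N^2$. It holds however much time is spent on choosing the map and decomposing its image.

We use the following consequence of the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). Let $\mathcal R$ be the family of sets $\{x\in\mathbb R^n\mid p(x)\le0\}$, where $p$ is a polynomial of degree at most two. Draw $M\ge2$ independent points from a probability measure $\mu$. With probability at least $3/4$, every $R\in\mathcal R$ contains between $\frac12M\mu(R)-\kappa\ln M$ and $2M\mu(R)+\kappa\ln M$ of them. Here $\kappa$ depends only on $n$, as do all implicit constants below.

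**Theorem 13.** *Fix $n\ge2$. For every large $N$ divisible by four, there is a dataset of $N$ points in $\mathbb R^n$ with the following properties:*

*(a) both classes have mean zero;*

*(b) some decomposition has $L_1=1$ and $L_2\le2n$;*

*(c) every decomposition that comes from a linear map of rank less than $n$ has $L_1,L_2=\Omega(N/\ln N)$.*

*Proof.* Let $\mu_1$ be uniform on the unit ball, and let $\mu_2$ be uniform on the shell $2\sqrt n\le\|x\|\le3\sqrt n$. Let $X_k$ consist of $M=N/4$ independent samples from $\mu_k$ together with their negatives. Then (a) holds. The $2n$ half-spaces $\pm x_i\ge2$ cover $X_2$ and miss the unit ball, which gives (b).

Both measures are symmetric, and $\mathcal R$ is closed under $R\mapsto-R$. We can therefore fix samples for which all $N$ points are distinct and
$$M\mu_k(R)-2\kappa\ln M\le|X_k\cap R|\le4M\mu_k(R)+2\kappa\ln M \tag{8}$$
for $k\in\{1,2\}$ and all $R\in\mathcal R$.

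Suppose that a decomposition comes from $A$, and let $u$ be a unit vector in the kernel of $A$. Let $\pi$ be the orthogonal projection onto $u^\perp$. Since $A=A\pi$, the decomposition also comes from $\pi$.

Let $D$ be the ball of radius $1/2$ about the origin in $u^\perp$. The images of $\mu_1$ and $\mu_2$ under $\pi$ have densities that are bounded above everywhere and bounded away from zero on $D$. By rotational symmetry, these bounds do not depend on $u$. The preimage under $\pi$ of any ellipsoid in $u^\perp$ belongs to $\mathcal R$. By (8), $\Omega(M)$ points of each class project into $D$.

Take any part of the decomposition, and let $F$ be the convex hull of those of its projected points that lie in $D$. We claim that $F$ lies in an ellipsoid of volume $O(\ln M/M)$. This is clear if $F$ has no interior in $u^\perp$. Otherwise John's theorem gives an ellipsoid $E\subseteq F$ whose dilation by $n-1$ about its centre contains $F$. No point of the other class projects into $E$, and $E\subseteq D$. The lower bound in (8) gives $\operatorname{vol}(E)=O(\ln M/M)$, which proves the claim.

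By the upper bound in (8), each part has $O(\ln M)$ points that project into $D$. Each class therefore has $\Omega(M/\ln M)$ parts. ∎

Algorithm 1 of Troost et al. (2018) first removes points using inner products with the difference of the class means, and then applies one-dimensional projections to the rest. On this dataset the difference is zero, so the first phase removes nothing. Already in the plane, the algorithm thus returns $L_1L_2=\Omega(N^2/\ln^2N)$ although $\mathrm{opt}\le4$.

## 6 Conclusion

Unless P = NP, the best polynomial-time approximation factor for the convex hull bound in fixed dimension $n$ is $N^{2-\Theta(1/n)}$. Apart from logarithmic factors, the best guarantee in terms of the optimum is $\mathrm{opt}^{\Theta(n)}$. An efficient algorithm that does substantially better must rely on assumptions about the data.

These results concern the bound obtained from decompositions. They do not determine how hard it is to approximate the size of the smallest separating network, which can be smaller than that bound. The hard datasets also use very large coordinates, although each has polynomially many bits. We do not know whether Theorem 8 holds for integer coordinates of polynomial magnitude.

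Two further questions remain. The constant in the exponent is only located between $1$ and $32$. Our hardness results also start in dimension four, so a polylogarithmic approximation may still be possible in dimensions two and three.
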